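# A Short Proof That Least Specialization Learns the Complete Prime NLP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ribeiro and Inoue proposed an algorithm that learns a normal logic program from state transitions by least specialization. Their main theorem says that its output is exactly the set of prime rules of the input. Here we give a short, self-contained proof of this theorem. The setting is theirs: the Herbrand base is finite, rule bodies contain no complementary literals, and only rules with the same head can conflict. The proof follows one consistent rule through the whole run and uses primality only in its last step. It covers every set of transitions and every processing order. When each observed state has a single successor, it also shows that the output realizes the input.

**Keywords:** Boolean networks, learning from interpretation transition, prime implicants, least specialization, Inductive Logic Programming

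## 1 Introduction

A Boolean network can be described by a logic program whose immediate consequence operator sends each state to the next one. Learning from interpretation transition (LFIT), introduced by Inoue et al. [5], recovers such a program from observed transitions. Many programs explain the same observations, and a canonical choice is the set of *prime rules*: the rules that agree with the observations and from which no condition can be dropped. In [9], Ribeiro and Inoue gave a version of the algorithm **LF1T** based on least specialization. Their main result, Theorem 5, is that it outputs exactly these rules.

This paper simplifies the proof of that result, for the same algorithm, over a finite Herbrand base and with the conventions of Sections 2 and 5. The idea is to fix a rule $Q$ that agrees with all the observations. Whenever a generalization of $Q$ is refuted, $Q$ itself supplies a literal that repairs it. Hence the program never loses $Q$. Together with two immediate properties of the algorithm, this identifies the output.

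In [9], the proof is an induction showing that the prime rules of a set of transitions become the prime rules of a larger set. It rests on two earlier theorems and a case analysis. Later work extends least specialization to continuous and multi-valued variables [10, 8]. Outside LFIT, closely related updates occur in Nelson's method for prime implicants [7], Berge's algorithm for minimal transversals [1, 3], Mitchell's candidate elimination [6] and the diagnosis method of de Kleer and Williams [2]. The one-literal repair is the idea behind Berge's algorithm, and representing an upward closed set by an antichain is standard [4]. We claim neither as new. Our contribution is a direct argument that needs no preparatory theorem and never determines the prime rules of a proper subset of the input. Section 6 compares the arguments, and the appendix contains the complete proofs.

## 2 Background

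Let $\mathcal B$ be a finite set of atoms, the *Herbrand base*. A *literal* is an atom or a negated atom, and $\bar l$ is the complement of the literal $l$. A *rule* $R$ consists of an atom $h(R)$, its *head*, and a set of literals $b(R)$, its *body*. We write it as $h(R)\leftarrow b(R)$. As in [9, Appendix A.7], each atom is positive, negative or absent in a body, so no body contains both $l$ and $\bar l$. A *normal logic program* (NLP) is a set of rules.

An *interpretation*, or *state*, is a set $I\subseteq\mathcal B$. A body is *true in* $I$ if its positive atoms belong to $I$ and its negated atoms do not. The *immediate consequence operator* of an NLP $P$ is

$$T_P(I)=\{h(R)\mid R\in P,\ b(R)\text{ is true in }I\}.$$

**Definition 1 (Subsumption).** *A rule $S$* **subsumes** *a rule $R$ if $h(S)=h(R)$ and $b(S)\subseteq b(R)$. We then call $R$ a* **specialization** *of $S$. An NLP subsumes $R$ if one of its rules does.*

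Subsumption is a partial order on rules.

## 3 Learning from 1-Step Transitions

The input is a set $E\subseteq 2^{\mathcal B}\times 2^{\mathcal B}$ of *transitions*. An NLP $P$ *realizes* $E$ if $T_P(I)=J$ for all $(I,J)\in E$. This is possible only if $E$ is *deterministic*, meaning that no state has two different successors in $E$.

**Definition 2 (Consistency).** *A rule $Q$ is* **consistent** *with $E$ if $h(Q)\in J$ for every $(I,J)\in E$ such that $b(Q)$ is true in $I$.*

For an atom $A$ and a state $I$, let

$$R^I_A \;=\; \big(A\leftarrow I\cup\{\neg C\mid C\in\mathcal B\setminus I\}\big).$$

Its body mentions every atom and is true only in $I$. A rule $Q$ subsumes $R_A^I$ exactly when $h(Q)=A$ and $b(Q)$ is true in $I$.

**Definition 3 (Anti-rule).** *The* **anti-rules** *of $E$ are the rules $R^I_A$ with $(I,J)\in E$ and $A\notin J$.*

Definition 2 therefore says that *a rule is consistent with $E$ if and only if it subsumes no anti-rule of $E$.*

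## 4 Learning Prime Implicant Conditions

The target of learning is defined as in [9].

**Definition 4 (Prime rule, complete prime NLP).** *A rule is* **prime** *for $E$ if it is consistent with $E$ and no other consistent rule subsumes it. The* **complete prime NLP** *of $E$ is the set of all prime rules for $E$.*

*Example 1.* Let $E$ consist of the eight transitions of the network $\{p\leftarrow q,\ q\leftarrow p\wedge r,\ r\leftarrow\neg p\}$, the running example of [9]. The rule $q\leftarrow p\wedge r$ is consistent. The transition $(\{p\},\emptyset)$ refutes $q\leftarrow p$ and the fact $q\leftarrow$, and the transition $(\{r\},\{r\})$ refutes $q\leftarrow r$. So $q\leftarrow p\wedge r$ is prime.

The convention on bodies matters here. For $\mathcal B=\{p\}$ and $E=\{(\emptyset,\emptyset),(\{p\},\emptyset)\}$, the expression $p\leftarrow p\wedge\neg p$ would be vacuously prime if it counted as a rule, and the algorithm never builds it.

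## 5 Algorithm

We now restate the two procedures of [9]. Each loop may be run in any order.

**Algorithm 1** LF1T($E$)

```
1: P := { A ←  |  A ∈ B }
2: for each (I,J) ∈ E and each A ∈ B \ J do
3:     P := specialize(P, R_A^I)
4: return P
```

**Algorithm 2** specialize($P,R$)

```
1: conflicts := { S ∈ P | S subsumes R }
2: P := P \ conflicts
3: for each S ∈ conflicts and each l ∈ b(R) with l ∉ b(S) and l̄ ∉ b(S) do
4:     S' := ( h(S) ← b(S) ∪ { l̄ } )
5:     if P does not subsume S' then
6:         remove from P all rules subsumed by S', then add S' to P
7: return P
```

We call the rules $S'$ built in line 4 *candidates*. Line 1 of Algorithm 2 follows Definition 9 of [9] and the text explaining the algorithm there. The pseudo-code printed in [9] compares only the bodies at this point, but the heads must be compared too. Otherwise, for $\mathcal B=\{p,q\}$ and $E=\{(\emptyset,\{p\})\}$, the anti-rule with head $q$ would delete the prime fact $p\leftarrow$.

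*Example 2.* Table 1 follows the rule $Q=(q\leftarrow p\wedge r)$ of Example 1 through a run, showing the anti-rules with head $q$. Twice, the rule that subsumes $Q$ is a conflict. Each time it is repaired by a literal of $Q$ that is false in the current state.

**Table 1.** A rule of $P$ that subsumes $q\leftarrow p\wedge r$ after each call

| State of the anti-rule | Literal added | Rule subsuming $Q$ |
|---|---|---|
| (initialization) | | $q\leftarrow$ |
| $\{p,q\}$ | $r$ | $q\leftarrow r$ |
| $\{p\}$, then $\emptyset$ | none | $q\leftarrow r$ |
| $\{r\}$ | $p$ | $q\leftarrow p\wedge r$ |
| $\{q,r\}$, then $\{q\}$ | none | $q\leftarrow p\wedge r$ |

The following statements are Theorems 5 and 4 of [9], respectively. In neither of them does $E$ have to mention every state.

**Theorem 1 (LF1T outputs the complete prime NLP).** *Let $\mathcal B$ be finite and $E\subseteq 2^{\mathcal B}\times 2^{\mathcal B}$. For every order of the loops, Algorithm 1 terminates and returns the complete prime NLP of $E$.*

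**Theorem 2 (Realization).** *If, in addition, $E$ is deterministic, then the output of Algorithm 1 realizes $E$.*

## 6 Evaluation

In this section we compare the new proof with earlier arguments. It establishes three properties of the output:

- (a) its rules are consistent;
- (b) it subsumes every consistent rule;
- (c) none of its rules subsumes another.

**The original proof.** The argument of [9] first determines exactly which rules a least specialization subsumes, for a rule and then for a program (its Theorem 3). It next proves realization (its Theorem 4). Finally, it compares the prime rules before and after a transition, in four cases. Our proof needs none of these steps, and realization becomes a corollary.

**The route through transversals.** The shortest alternative we know uses Berge's formula

$$\operatorname{Tr}(\mathcal F\cup\mathcal G)=\min\{X\cup Y\mid X\in\operatorname{Tr}\mathcal F,\ Y\in\operatorname{Tr}\mathcal G\},$$

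where $\operatorname{Tr}$ denotes the family of minimal hitting sets (see [3, Section 4.1.1]). For each head, an anti-rule is encoded by the set of literals false in its state. A self-contained proof must establish the formula and then match it to Algorithm 2. This takes three further checks: contradictory sets may be discarded at each step, rules outside the conflicts need not be multiplied, and insertion one rule at a time computes the minimum. Our proof keeps the choice of one literal from the proof of the formula. It avoids the encoding, the formula itself and the matching. The gain here is smaller than over [9], and lies in a shorter derivation from the same combinatorial idea.

**Later LFIT proofs.** As we recall them, the proofs in [10, 8] use *suitable* programs, whose definition includes analogues of (a) and (b). They show that revising the optimal program of the transitions seen so far gives a suitable program, from which the next optimal program is extracted. Credit for using these two properties in LFIT belongs to those works. We dispense with the intermediate optimal programs and with the realization conditions carried through the induction. This description is from memory, and we have not compared those proofs with ours line by line.

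## 7 Conclusion and Future Work

We gave a direct proof that, over a finite Herbrand base and for non-contradictory bodies, LF1T with least specialization outputs the complete prime NLP of its input. The only step that is not immediate is that a consistent rule supplies the literal needed to repair any of its refuted generalizations.

The proofs of (b) and (c) remain valid if a call repairs only some of its conflicts. Conflicts may thus be repaired one at a time, in any order, and a run that ends with none left has the same output. Whether this freedom can reduce the running time is a question for future work.

## A Appendix

Line numbers refer to Algorithm 2. Consistency and primality always refer to the whole input $E$.

### A.1 Proof of Theorem 1

Let $\mathcal B$ be finite and $E\subseteq 2^{\mathcal B}\times 2^{\mathcal B}$. For every order of the loops, Algorithm 1 terminates and returns the complete prime NLP of $E$.

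*Proof.* All loops range over finite sets, so there is an output $P^*$.

**(a) Every rule of $P^*$ is consistent.** After the call for an anti-rule $R$, no rule of $P$ subsumes $R$: line 2 removed those that did, and each candidate contains a literal $\bar l\notin b(R)$. Later calls preserve this, since they add only specializations of the rules they receive.

**(b) $P^*$ subsumes every consistent rule $Q$.** The initial program does, through the fact $h(Q)\leftarrow$. Suppose that the call for an anti-rule $R$ receives a rule $S$ that subsumes $Q$. Lines 5–6 discard a rule or candidate only in favor of a rule that subsumes it. So it suffices to show that, if line 2 removes $S$, some candidate subsumes $Q$.

In that case $h(Q)=h(R)$ and $b(S)\subseteq b(Q)\cap b(R)$. Being consistent, $Q$ does not subsume $R$, so $b(Q)$ has a literal outside $b(R)$. As $b(R)$ mentions every atom, this literal is $\bar l$ for some $l\in b(R)$. Since $l\notin b(Q)$ and $\bar l\notin b(R)$, neither lies in $b(S)$. Hence line 4 builds $h(S)\leftarrow b(S)\cup\{\bar l\}$, which subsumes $Q$.

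**(c) No rule of $P^*$ subsumes another.** This holds initially, and lines 5–6 add a rule only when it is comparable with no remaining rule.

**Conclusion.** A prime rule is subsumed by a rule of $P^*$ by (b). That rule is consistent by (a), so the two are equal. Conversely, let $S\in P^*$, which is consistent by (a), and let a consistent rule $Q$ subsume $S$. By (b), some $U\in P^*$ subsumes $Q$, and hence $S$. By (c), $U=S$, so $Q=S$. Thus $S$ is prime. □

### A.2 Proof of Theorem 2

If, in addition, $E$ is deterministic, then the output $P^*$ of Algorithm 1 realizes $E$.

*Proof.* Let $(I,J)\in E$. By (a), $T_{P^*}(I)\subseteq J$. If $A\in J$, then $R^I_A$ is consistent, because its body is true only in $I$ and $J$ is the only successor of $I$. By (b), $P^*$ subsumes $R_A^I$, so $A\in T_{P^*}(I)$. □
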